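# Exponential protection of a dissipatively stabilized grid-state qubit: optimal exponent and photon-loss threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon introduced a Lindblad equation that stabilizes square-lattice grid states with about $1/(2\varepsilon)$ photons. Their simulations suggested that it protects the encoded qubit exponentially well as $\varepsilon\to0$. We prove this for bit flips and phase flips, read by homodyne detection, under any fixed polynomial noise of degree $d\ge2$ and rate $\kappa\le\nu\varepsilon^d$. For every $\delta>0$, if $\nu$ and $\varepsilon$ are small enough, errors accumulate at a rate at most $e^{-(\pi/8-\delta)/\varepsilon}$. For photon loss with $\kappa=\nu\varepsilon^2$, the exponent $\pi/8$ is exact in the limit $\varepsilon\to0$ followed by $\nu\to0$. The critical photon-loss rate is of order $\varepsilon^{3/2}$. Well below it, the qubit is protected. For $\varepsilon^{3/2}\ll\kappa\ll1$, the readouts are random at times $t\gg\kappa^{-2/3}$, hence long before the photon lifetime. All proofs are carried out in infinite dimension.

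## 1 Introduction

Autonomous quantum error correction replaces syndrome measurement and classical feedback by an engineered dissipation. Convergence to the code space is only the first requirement on such a scheme. A memory must also keep its content when uncontrolled noise acts together with the dissipation. The Gottesman–Kitaev–Preskill (GKP) code [2] is a natural test case, since it corrects both bit flips and phase flips within one oscillator.

Building on the finite-energy stabilizers of [3], the authors of [1] proposed four dissipators that vanish exactly on the finite-energy GKP code. They derived a formal Lyapunov estimate in the absence of noise. They also observed numerically that errors due to photon loss fall quickly with the regularization parameter $\varepsilon$. They left open whether this protection is exponential, and whether the equation is well posed.

Later work has mostly concerned other dynamics. In [4, 5] the dissipators are linearized in $\varepsilon$. Under quadrature noise, periodic observables then follow a classical diffusion, whose slow rate behaves like $e^{-1/(\pi\varepsilon)}$ for vanishing noise. Photon loss, dephasing and Kerr terms destroy this reduction and are treated numerically in [5]. The two-dissipator variant [6] is also studied numerically under loss. Arrhenius laws for thermalizing GKP Hamiltonians are derived in [7, 8]. For cat qubits, which protect against only one type of error, exponential suppression under photon loss is proved in [9], and switching exponents are computed by path integrals in [10]. We know of no earlier proof of exponential protection for the dynamics of [1].

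Here we answer both questions of [1]. Section 2 gives well-posedness for small $\varepsilon$ and an exact reduction of the Heisenberg equation to a scalar equation with complex shifts. In section 3, theorem 1 gives the exponent $\pi/8$ for all weak polynomial noise, and theorem 2 covers larger noise rates. Section 4 is devoted to photon loss. It shows that $\pi/8$ is optimal at weak loss and that $\varepsilon^{3/2}$ is the critical rate. Section 5 lists the limits of these results, and the proofs are in appendix.

Exponential sub- and supersolutions are a classical tool for exit problems [11]. Positive quantizations with exponential weights are standard in semiclassical analysis [12], and so are Lyapunov criteria for well-posedness of Lindblad equations [13]. The main new ingredient is a quantization adapted to the GKP syndromes, in which the Lindblad generator is explicit.

## 2 Local errors and Lyapunov operators derived from the syndromes

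Let $\eta=2\sqrt\pi$ and $\mathbf x=(\mathbf Q,\mathbf P)$ with $[\mathbf Q,\mathbf P]=i$, and let $\mathbf a=(\mathbf Q+i\mathbf P)/\sqrt2$. Write $J(u_1,u_2)=(u_2,-u_1)$ and $K=iJ$. The operator $\mathbf E=e^{-\varepsilon|\mathbf x|^2/2}$ satisfies $\mathbf E\mathbf x\mathbf E^{-1}=e^{\varepsilon K}\mathbf x$. With $n$ running over $(\pm1,0)$ and $(0,\pm1)$, the generator of [1] is
$$\mathcal L_\varepsilon=\sum_n\mathcal D_{\mathbf U_n-\mathbf I},\qquad \mathbf U_n=\exp\big(i\eta\,n\cdot e^{\varepsilon K}\mathbf x\big),$$
where $\mathcal D_{\mathbf V}(\rho)=\mathbf V\rho\mathbf V^\dagger-\frac12\{\mathbf V^\dagger\mathbf V,\rho\}$. The code space is spanned by the normalized states $|\mathrm{even}\rangle$ and $|\mathrm{odd}\rangle$, with wave functions proportional to
$$\sum_{k\ \text{even (resp. odd)}}\exp\Big(-\frac{\pi k^2\tanh\varepsilon}{2}-\frac{(q-k\sqrt\pi/\cosh\varepsilon)^2}{2\tanh\varepsilon}\Big).\tag{1}$$
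Each $\mathbf U_n$ fixes them.

A *local noise of degree* $d\ge2$ is a generator $\mathcal N=-i[\mathbf H_0,\cdot]+\sum_m\mathcal D_{\mathbf L_m}$ with finitely many terms. Here $\mathbf H_0=\mathbf H_0^\dagger$ and the $\mathbf L_m$ are polynomials in $\mathbf x$, independent of $\varepsilon$, with $\deg\mathbf H_0\le d$ and $2\deg\mathbf L_m\le d$. Photon loss, photon gain and detuning have $d=2$. Dephasing and Kerr terms have $d=4$. For $\kappa\ge0$ we study
$$\tfrac{d}{dt}\rho=\mathcal L_\varepsilon(\rho)+\kappa\mathcal N(\rho).\tag{2}$$

As in [5, 6], the states $|\mathrm{even}\rangle$ and $|\mathrm{odd}\rangle$ are read through the sign of $\cos(\sqrt\pi\mathbf Q)$. Their Fourier transforms, which are also code states, are read through the sign of $\cos(\sqrt\pi\mathbf P)$. A wrong sign is a bit flip in the first case and a phase flip in the second. We denote by $\mathrm{err}(t)$ the largest probability of a wrong sign over these four initial states and over the times in $[0,t]$.

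Let $\Phi_r$ be the average of $e^{k\cdot\mathbf x}$ over the circle $|k|=r$, and let $\Lambda=\varepsilon^{-1/2}$. A solution of (2) is *regular* if $\mathrm{Tr}(\Phi_\Lambda\rho(t))$ is locally bounded.

**Lemma 1.** *For $\varepsilon$ small enough, every density operator with $\mathrm{Tr}(\Phi_\Lambda\rho)<\infty$, and in particular every code state, starts a unique regular solution of (2). For any quadratic form $\mathbf X$ bounded by a multiple of $\Phi_{\Lambda/2}$, the derivative of $\mathrm{Tr}(\mathbf X\rho(t))$ is given by the adjoint generator.*

Set
$$h=4\pi\sinh\varepsilon,\qquad h'=h/\eta,\qquad \mathbf y=h'J\mathbf x,\qquad \mathbf E_\alpha=e^{-\varepsilon|\mathbf x-\alpha|^2/2}.$$
A *symbol* is a function $g(z)$ of $z=(\theta,y)\in\mathbb R^2\times\mathbb R^2$ that is $4\pi$-periodic in $\theta_1$ and $2\pi$-periodic in $\theta_2$. We require it to be holomorphic for imaginary parts up to $5h$, and bounded there by $C_\varepsilon e^{A|y|/h}$ with $A$ independent of $\varepsilon$. Since $e^{i\eta\mathbf Q/2}$ and $e^{i\eta\mathbf P}$ commute, we can define
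$$\mathbf T_g=\frac{\sinh\varepsilon}{\pi}\int_{\mathbb R^2}\mathbf E_\alpha\;g(\eta\mathbf x,h'J\alpha)\;\mathbf E_\alpha\,d\alpha .$$
This describes a weak measurement of the position $y$ of the envelope, followed by an ideal measurement of the modular variables $\theta$. The map $g\mapsto\mathbf T_g$ is positive and $\mathbf T_1=\mathbf I$. Hence $\langle g\rangle_t=\mathrm{Tr}(\mathbf T_g\rho(t))$ is the mean of $g$ under a probability law $\mathbb P_t$.

**Lemma 2.** *Define*
$$\zeta=\theta+iy-\tanh(\tfrac\varepsilon2)Jy,\qquad s_n=\big(-in-\tanh(\tfrac\varepsilon2)Jn,\ \cosh(\varepsilon)n-i\sinh(\varepsilon)Jn\big),$$
$$Y=y-\tfrac h2\big[(i+\tanh(\tfrac\varepsilon2)J)\nabla_\theta+e^{-\varepsilon K}\nabla_y\big],\qquad \partial=\eta\nabla_\theta-h'J\nabla_y .$$

*(i) Under $\mathbb P_t$, $\theta_1$ has the law of $\eta\mathbf Q$ plus an independent centered Gaussian of variance $4\pi\tanh(\varepsilon/2)$, modulo $4\pi$. Each $y_j$ has the law of $\mathbf y_j$ plus an independent centered Gaussian.*

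*(ii) For a real symbol $g$, $\mathcal L_\varepsilon^*(\mathbf T_g)=\mathbf T_{\mathsf Lg}$ with*
$$\mathsf Lg=\sum_n\Big\{e^{-2h\cosh\varepsilon-2n\cdot y}\big[g(z+2h\,\mathrm{Re}\,s_n)-\mathrm{Re}\,g(z+hs_n)\big]+\mathrm{Re}\big(e^{in\cdot\zeta}[g(z)-g(z+hs_n)]\big)\Big\}.\tag{3}$$

*(iii) One has $\mathbf y\mathbf T_g=\mathbf T_{Yg}$, $\mathbf T_g\mathbf y=\mathbf T_{\bar Yg}$ and $[\mathbf x,\mathbf T_g]=\mathbf T_{K\partial g}$. Hence $\mathcal N^*(\mathbf T_g)=\mathbf T_{\mathsf Ng}$, where $\mathsf N$ is a combination, with bounded coefficients, of terms $Z_1\cdots Z_m\partial_j$. Here $m\le d-1$ and each $Z_i$ is a component of $Y/h$ or $\bar Y/h$.*

*(iv) Let $\mathsf U=4(Y_1-y_1)(\bar Y_1-y_1)+2h\cosh\varepsilon$. If $g\ge0$, then $\mathbf T_{\mathsf Ug}\ge0$.*

Thus $\frac d{dt}\langle g\rangle_t=\langle\mathsf Ag\rangle_t$ with $\mathsf A=\mathsf L+\kappa\mathsf N$. On an exponential $e^{\phi/h}$, the operator $\mathsf L$ acts to leading order as multiplication by $\sum_jH(\theta_j,y_j,\partial_{\theta_j}\phi,\partial_{y_j}\phi)$, where
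$$H(\theta,y,p,q)=2\cosh(2y-2q)-2\cos p\cosh(2y-q)+2\cos\theta\cosh y-2\cos(\theta-p)\cosh(y-q).$$
In particular,
$$H(\theta,0,p,0)=-8\sin\tfrac p2\,\sin\tfrac{\theta-p}2\,\cos\tfrac\theta2 .\tag{4}$$
This is negative for $0<p<\theta<\pi$. It suggests that a Lyapunov function can grow like $e^{\theta_1^2/2h}$ up to the decision boundary $\theta_1=\pi$, which gives the exponent $\pi^2/(2h)\sim\pi/(8\varepsilon)$.

The operator $\mathsf L$ is not a Markov generator, and it has no diffusion in $\theta_1$ at that boundary. Item (iv), a form of the uncertainty principle, supplies the missing diffusion.

## 3 Exponential protection

**Theorem 1.** *Let $\mathcal N$ be a local noise of degree $d$ and let $\delta>0$. There are $\nu,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $0\le\kappa\le\nu\varepsilon^d$ and all $t\ge0$,*
$$\mathrm{err}(t)\le(1+t)\,\exp\Big(-\frac{\pi/8-\delta}{\varepsilon}\Big).$$

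The exponent does not depend on the nature of the noise. Larger rates are tolerated with a smaller exponent.

**Theorem 2.** *Let $\mathcal N$ be a local noise of degree $d$. There are $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $\kappa>0$, $t\ge0$,*
$$\mathrm{err}(t)\le C(1+\varepsilon t)\exp\Big(-c\min\Big\{\frac1\varepsilon,\Big(\frac{\varepsilon^{(d+1)/2}}{\kappa}\Big)^{2/(d-1)}\Big\}\Big).$$

For photon loss the exponent is $c\min\{1/\varepsilon,\varepsilon^3/\kappa^2\}$.

**Remark 1.** Theorem 1 also controls the quantity simulated in [1]. Start from $|\mathrm{even}\rangle$ and switch the noise off at time $t$, which the proof allows. The Bloch coordinate of [1] is $\mathrm{Tr}(\mathbf J_z\rho(t))=1-2\langle1_\varepsilon|\rho_\infty|1_\varepsilon\rangle$. Here $\rho_\infty$ is the limit state and $|1_\varepsilon\rangle$ is the code state orthogonal to $|\mathrm{even}\rangle$.

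Let $\mathbf W=\sum_n(\mathbf U_n-\mathbf I)^\dagger(\mathbf U_n-\mathbf I)$, whose kernel is the code space. By [1, theorem 1], $\frac d{dt}\mathrm{Tr}(\mathbf W\rho)\le-c\varepsilon^2\mathrm{Tr}(\mathbf W\rho)$ when $\kappa=0$, and lemma 1 justifies that computation. Moreover,
$$\|\mathcal L_\varepsilon\rho\|_1\le\mathrm{Tr}(\mathbf W\rho)+\big(\mathrm{Tr}(\mathbf W\rho)\,\mathrm{Tr}(\mathbf W^3\rho)\big)^{1/4},$$
and $\mathrm{Tr}(\mathbf W^3\rho)$ stays bounded by proposition 1 below. So $\rho(t+\varepsilon^{-4})$ is within $e^{-c/\varepsilon^2}$ of $\rho_\infty$. On the code space, $|1_\varepsilon\rangle\langle1_\varepsilon|\le C(1_{\cos(\sqrt\pi\mathbf Q)<0}+\mathrm{err}(0))$. Hence $1-\mathrm{Tr}(\mathbf J_z\rho(t))$ also satisfies the bound of theorem 1.

## 4 Optimality with photon-loss errors

In this section $\mathcal N=\mathcal D_{\mathbf a}$. The first result shows that errors do accumulate linearly in time at the rate of theorem 1, up to exponential order.

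**Theorem 3.** *Let $\tau,\delta>0$. There is $\nu_0>0$ such that, for each $\nu\in(0,\nu_0]$, for $\kappa=\nu\varepsilon^2$, and for $\varepsilon$ small enough depending on $\nu$,*
$$\Big|\,\varepsilon\log\mathrm{err}\big(e^{\tau/\varepsilon}\big)-\min\{\tau-\tfrac\pi8,\,0\}\Big|\le\delta .$$

The second result shows that the scale $\varepsilon^{3/2}$ of theorem 2 is optimal.

**Theorem 4.** *Start from any code state. Let $\kappa$ and $t$ depend on $\varepsilon$ so that, as $\varepsilon\to0$,*
$$\kappa\to0,\qquad\kappa/\varepsilon^{3/2}\to\infty,\qquad\kappa^{2/3}t\to\infty .$$
*Then $\mathrm{Tr}(\rho(t)e^{ik\mathbf Q})$ and $\mathrm{Tr}(\rho(t)e^{ik\mathbf P})$ tend to $0$, uniformly for $k$ in compact subsets of $\mathbb R\setminus\{0\}$. In particular, each of the four error probabilities at time $t$ tends to $1/2$.*

At time $t=1/\varepsilon$, the error probabilities therefore tend to $0$ if $\kappa\ll\varepsilon^{3/2}$, and to $1/2$ if $\varepsilon^{3/2}\ll\kappa\ll1$. The threshold has a simple origin. Loss drags a typical peak, at distance $\varepsilon^{-1/2}$ from the origin, at speed $\kappa\varepsilon^{-1/2}$. The dissipation restores it at a speed of order $\varepsilon$.

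**Remark 2.** Above the threshold the stabilization is harmful. Loss alone only contracts the grid as long as $\kappa t\ll1$, and a rescaled readout still sees it. With the stabilization on, no grid remains at any fixed spacing once $t\gg\kappa^{-2/3}$.

This applies to the scaling $\kappa=\varepsilon/5$, $t=1/\kappa$ used in [1]. The improvement observed there for $\varepsilon\ge1/30$ cannot persist for homodyne readouts as $\varepsilon\to0$.

## 5 Concluding remarks

The dynamics of [1] suppresses both types of logical error exponentially in the mean photon number $\bar n\sim1/(2\varepsilon)$. Under weak photon loss the error rate is $e^{-\pi\bar n/4}$ to exponential order, in the sense of theorem 3.

The results are asymptotic, and we have not computed $\nu$, $\varepsilon_0$ or the prefactors. The exact exponent at fixed $\kappa/\varepsilon^2$ remains unknown. Theorems 3 and 4 concern homodyne readouts, not arbitrary decoders. The linearized dissipators of [4, 5] are not covered, and they are the natural next case.

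## Appendix A. Preliminary estimates

Throughout, $\varepsilon$ is small. In appendices A to E, $c$ and $C$ denote positive constants independent of $\varepsilon$ and $t$. We write
$$S=\tfrac{\pi^2}2,\qquad\omega=\cosh2y_1+\cosh2y_2,\qquad\ell=\log\cosh y_1+\log\cosh y_2,$$
$$w(t)=\mathbb P_t\big(\cos(\theta_1/2)\le0\big).$$

The Fourier transform preserves $\mathcal L_\varepsilon$, $\mathcal D_{\mathbf a}$ and the degree of $\mathcal N$. The operator $\mathsf A$ commutes with $\theta_1\mapsto\theta_1+2\pi$. To bound $\mathrm{err}$ it is therefore enough to treat $|\mathrm{even}\rangle$. We call $\mathrm{err}_0(t)$ its error probability at time $t$. Lemma 2(i) gives $\mathrm{err}_0(t)\le3w(t)$.

**Exponentials.** Let $\phi$ be holomorphic, with bounded first and second derivatives, for imaginary parts up to $c\sqrt h$. Since $s_n=(-in,n)+O(h)$, formula (3) gives
$$\mathsf Le^{\phi/h}=\Big(\sum_jH(\theta_j,y_j,\partial_{\theta_j}\phi,\partial_{y_j}\phi)+O(h\omega)\Big)e^{\phi/h}.\tag{5}$$

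**Steps.** Let $\Theta(u)=1/(1+e^{-u})$, so that $\frac14e^{-|u|}\le\Theta'(u)\le e^{-|u|}$. For real $u$ and complex $|v|\le1$, one has $\Theta(u+v)-\Theta(u)=\Theta'(u)(v+O(|v|^2))$. Let $\psi$ satisfy the assumptions made on $\phi$. Wherever $|\nabla\psi|$ is below a small absolute constant, (3) gives
$$\mathsf L\,\Theta(\psi/h)=\big(b\cdot\nabla\psi+O(\omega|\nabla\psi|^2)+O(h\omega)\big)\,\Theta'(\psi/h).\tag{6}$$
The first $O$ has an absolute constant, and the drift $b$ is
$$b_{\theta_j}=-2\sin\theta_j\cosh y_j,\qquad b_{y_j}=-2\sinh2y_j+2\cos\theta_j\sinh y_j .$$

**Noise.** Let $\sigma\ge|y|+\sqrt h$. Suppose that $g$ is holomorphic with $|\partial g|\le m$ on the polydisc of radius $ch/\sigma$ about $z$. Lemma 2(iii) and Cauchy's inequalities give
$$|\mathsf Ng(z)|\le Cm\,(\sigma/h)^{d-1}.\tag{7}$$
For $\kappa\le\nu\varepsilon^d$ this yields
$$\kappa|\mathsf Ne^{\phi/h}|\le C\nu\big(|y|+|\nabla\phi|+\sqrt h\big)^d\,e^{\phi/h}.\tag{8}$$

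For photon loss, $\mathbf a=i(\mathbf y_1+i\mathbf y_2)/(\sqrt2h')$. Hence, on real symbols,
$$\mathsf N=\frac1{2h'^2}\,\mathrm{Re}\big[(Y_1-iY_2)(\bar Y_1-Y_1+i\bar Y_2-iY_2)\big].\tag{9}$$
On functions of $y$ alone, this equals $-\frac12y\cdot\nabla_y+\frac14he^\varepsilon\Delta_y$.

**Initial law.** For $0<r\le\pi$, the state $|\mathrm{even}\rangle$ satisfies
$$\mathbb P_0\big(\mathrm{dist}(\theta_1,4\pi\mathbb Z)\ge r\big)\le e^{-(r^2/2-o(1))/h}.\tag{10}$$
Indeed, apply the Cauchy–Schwarz inequality to (1). The density of $\eta\mathbf Q$ is at most $C/\varepsilon$ times a mixture of Gaussians of variance $2\pi\tanh\varepsilon$. Those with $|k|\le\varepsilon^{-3/2}$ are centered within $o(1)$ of $4\pi\mathbb Z$, and the others have total weight $O(e^{-c/\varepsilon^2})$. By lemma 2(i), the total variance is $h(1+o(1))$.

## Appendix B. Proof of theorem 1

Call $F(\theta)=\int_0^\theta f_0(s)\sin s\,ds$ *admissible* if $F\ge0$ and $f_0$ is a positive, even, $4\pi$-periodic trigonometric polynomial such that
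$$f_0(0),\,f_0(2\pi)\le\tfrac1{32},\qquad |F'(\theta)|<\mathrm{dist}(\theta,2\pi\mathbb Z)\quad\text{for }\theta\notin2\pi\mathbb Z .$$
By the Weierstrass theorem, admissible functions can be built by approximating a continuous $f_0$ that satisfies these conditions strictly.

**Proposition 1.** *Let $F$ be admissible. There are $\nu,c,C>0$ and a symbol $g\ge\frac12e^{(F(\theta_1)+\ell/32)/h}$ such that, for $\kappa\le\nu\varepsilon^d$, every regular solution satisfies*
$$\tfrac d{dt}\langle g\rangle_t\le-ch\langle g\rangle_t+Ch\big(1+e^{F(2\pi)/h}w(t)\big).\tag{11}$$

*Proof.* **Step 1: a scalar inequality.** The function $H$ is $2\pi$-periodic in $\theta$. It is invariant under $(\theta,p)\mapsto-(\theta,p)$ and under $(y,q)\mapsto-(y,q)$. So take $0\le p\le\theta\le\pi$, and $0\le v\le y$ with $v=y-q$. With $\Delta=\cosh y-\cosh v\ge0$, one has the identity
$$\begin{aligned}H(\theta,y,p,q)={}&H(\theta,0,p,0)+H(0,y,0,q)-2(1-\cos\theta)\Delta\\&+2(1-\cos p)(\cosh(y+v)-1)+2(\cos\theta-\cos(\theta-p))(\cosh v-1).\end{aligned}$$
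The last term is nonpositive. Also
$$H(0,y,0,q)=-2\int_v^y\big(\sinh(s+v)-\sinh s\big)\,ds,\qquad H(\theta,y,0,q)\le H(0,y,0,q).\tag{12}$$

Now let $p$ be the slope of $F$ at the point considered, after these symmetries. Admissibility, (4) and compactness give
$$H(\theta,0,p,0)\le-c\sin^2\theta,\qquad p^2\le C\sin^2\theta,\qquad\cos p-\cos\theta\ge cp^2 .$$
If $v\le2\mu\le1$, then $\cosh(y+v)-1\le\Delta+C\mu(\Delta+1)$. We can therefore fix $\mu>0$ so small that
$$H(\theta,y,F'(\theta),q)\le-c\sin^2\theta+H(0,y,0,q)\qquad\text{for }0\le v\le\min(y,2\mu).\tag{13}$$

**Step 2: confinement of the envelope.** For $M\ge1$, define the even function $\Gamma_\mu$ by $\Gamma_\mu(0)=0$ and
$$\Gamma_\mu'(y)=M\tanh\Big(\frac1M\Big(y-\mu\tanh\frac{31y}{32\mu}\Big)\Big).$$
Then $\Gamma_\mu''(0)=\frac1{32}$, and $\frac1{32}\tanh y\le\Gamma_\mu'(y)<y$ for $y>0$. The integral in (12) is positive for $0<v<y$. Its behaviour at $0$ and at infinity gives
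$$H(0,y,0,\Gamma'_\mu(y))\le-c(\cosh2y-1),\tag{14}$$
and the same holds with $\mu/2$ in place of $\mu$.

The difference $\Gamma_{\mu/2}-\Gamma_\mu$ increases with $|y|$, and it is unbounded in the limit $M=\infty$. Choose $R_0$, and then $M$, so that this difference exceeds $\max F+1$ at $R_0$ and $y-\Gamma_\mu'(y)\le2\mu$ on $[0,R_0]$. Set
$$G_1=F(\theta_1)+\sum_j\Gamma_\mu(y_j),\qquad G_2=\sum_j\Gamma_{\mu/2}(y_j),\qquad g_2=e^{G_2/h}.$$
Then $G_2\ge G_1+1$ whenever $|y|_\infty\ge R_0$.

By (5), (8), (12) and (14), $\mathsf Ag_2\le(-c(\omega-2)+Ch\omega)g_2$ for small $\nu$. Since $g_2$ is bounded where $|y|=O(\sqrt h)$, we obtain
$$\mathsf Ag_2\le-ch\,\omega g_2+Ch.\tag{15}$$

**Step 3: the syndrome.** For a small $\varrho>0$, set
$$g_1=\big(\cos^2(\theta_1/2)+\varrho h/4\big)^{-1/4}e^{G_1/h},\qquad D=|\sin\theta_1|+|y|.$$
By lemma 2(iv), $\frac d{dt}\langle g_1\rangle\le\langle(\mathsf A+\varrho\mathsf U)g_1\rangle$. We bound the right-hand symbol pointwise.

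The prefactor of $g_1$ adds to $G_1$ a function with gradient $O(\sqrt h)$ and bounded Hessian. On $|y|_\infty\le R_0$, both $\nabla G_1$ and $\partial_pH$ are $O(D)$. So (5) and (12)–(14) give
$$(\mathsf L+\varrho\mathsf U)g_1\le\big(-cD^2+C\varrho D^2+C_\varrho(D\sqrt h+h)\big)g_1,$$
with $c$ and $C$ independent of $\varrho$. For small $\varrho$, this is at most $-\frac c2D^2g_1$ when $D\ge R\sqrt h$, with $R$ depending on $\varrho$.

Where $D\le R\sqrt h$ and $\theta_1$ is near $0$, $g_1$ is bounded. Where $\theta_1$ is near $2\pi$ instead, $g_1\le Ce^{F(2\pi)/h}$. These two regions produce the source term in (11).

Near $\theta_1=\pi$, and likewise near $-\pi$, put $\theta_1=\pi+\sqrt h\,u$ and $y=\sqrt h\,v$, where now $v\in\mathbb R^2$. Up to a constant factor, $g_1$ converges with its derivatives, locally uniformly, to
$$\hat g=(u^2+\varrho)^{-1/4}\,e^{-Bu^2/2}\,e^{|v|^2/64},\qquad B=f_0(\pi)>0 .$$
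Expand (3) to second order in the shifts. Uniformly in $\theta_2$, the operator $h^{-1}(\mathsf L+\varrho\mathsf U)$ acts in the limit as
$$2u\partial_u+\varrho\partial_u^2+(4+\varrho)\partial_{v_1}^2-6v_1\partial_{v_1}+(3-\cos\theta_2)\partial_{v_2}^2-(4-2\cos\theta_2)v_2\partial_{v_2}+2\varrho .$$
Apply it to $\hat g$ and divide by $\hat g$. With $s=\varrho/(u^2+\varrho)$, the contributions are as follows.

- The first factor gives $-1+\frac74s-\frac54s^2\le-\frac{31}{80}$.
- The second factor, with the cross term, gives $(\varrho B-2)Bu^2-\varrho Bs$. This is nonpositive if $\varrho B\le2$.
- The third factor and the constant $2\varrho$ give at most $\frac14+3\varrho$.

For small $\varrho$ the total is at most $-\frac1{10}$. Altogether, on $|y|_\infty\le R_0$,
$$(\mathsf L+\varrho\mathsf U)g_1\le-c(D^2+h)g_1+Ch\big(1+e^{F(2\pi)/h}1_{\cos(\theta_1/2)\le0}\big).$$
By (8), $\kappa|\mathsf Ng_1|\le C\nu(D^2+h)g_1$ in this region, and this is absorbed when $\nu$ is small.

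Where $|y|_\infty\ge R_0$, we have $|(\mathsf A+\varrho\mathsf U)g_1|+hg_1\le C\omega g_1\le Ch^{-1/4}e^{-1/h}\omega g_2$. This is absorbed by (15). So $g=g_1+g_2$ satisfies (11). ∎

Code states are stationary when $\kappa=0$. Applying (11) to this constant solution gives
$$\langle g\rangle_0\le C\big(1+e^{F(2\pi)/h}w(0)\big).\tag{16}$$
In the same way, (15) gives, for every code state,
$$\langle e^{\ell/32h}\rangle_0\le\langle g_2\rangle_0\le C.\tag{17}$$

**End of the proof of theorem 1.** Let $\delta>0$. Choose an admissible $F$ that is $2\pi$-periodic, so that $F(2\pi)=0$, and such that $F\ge S-\delta$ on
$$\Sigma=\{\mathrm{dist}(\theta_1,\pi+2\pi\mathbb Z)\le r_0\}$$
for some $r_0>0$. By (11) and (16), $\langle g\rangle_t\le C$ for all $t$. Hence
$$\langle\omega\rangle_t\le C,\qquad\langle\omega1_\Sigma\rangle_t\le Ce^{-(S-\delta)/h}.\tag{18}$$

Let $\chi(\theta_1)$ be the indicator of $\{\cos(\theta_1/2)<0\}$ convolved with a Gaussian of variance $h^2$. It is entire, and bounded for $|\mathrm{Im}\,\theta_1|\le5h$. Off $\Sigma$, in this strip, it differs from a locally constant function by $O(e^{-c/h^2})$. By (3) and by (7) with $\sigma=1+|y|$,
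$$|\mathsf A\chi|\le C\omega\big(1_\Sigma+e^{-c/h^2}\big).$$
So $\frac d{dt}\langle\chi\rangle_t\le Ce^{-(S-\delta)/h}$. By (10), $\langle\chi\rangle_0\le e^{-(S-\delta)/h}$. By lemma 2(i), $\mathrm{err}_0(t)\le3\langle\chi\rangle_t$. Since $S/h\sim\pi/(8\varepsilon)$ and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof of theorem 2

Let $\lambda=\min\{1,(c_1h^d/\kappa)^{2/(d-1)}\}$, with $c_1$ small. We must show that $\mathrm{err}_0(t)\le C(1+ht)e^{-c\lambda/h}$. We may assume $\lambda\ge C_0h$ with $C_0$ large, since otherwise the bound is trivial. For a small $\beta>0$, set
$$\psi=\beta\big[\lambda(\tfrac12-\cos(\theta_1/2))+\ell\big],\qquad\chi=\Theta(\psi/h).$$
Then $|\nabla\psi|\le C\beta\sigma$ with $\sigma=\sqrt\lambda+|y|$. On the polydisc of (7), $|\partial\psi|\le C\beta\lambda$. Therefore
$$\kappa|\mathsf N\chi|\le Cc_1\beta\lambda\,(1+|y|/\sqrt\lambda)^{d-1}\,\Theta'(\psi/h).$$

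Consider the shell $|\psi|\le\beta\lambda/4$. On it,
$$\cos(\theta_1/2)\ge\tfrac14,\qquad|y|^2\le C\lambda,\qquad\lambda(1-\cos(\theta_1/2))+\ell\ge\lambda/4 .$$
It follows that
$$b\cdot\nabla\psi\le-2\beta\big[\lambda\sin^2(\theta_1/2)\cos(\theta_1/2)+\ell\big]\le-\beta\lambda/8 .$$
By (6), on the shell,
$$\mathsf A\chi\le\big(-\beta\lambda/8+C\beta^2\lambda+Ch+Cc_1\beta\lambda\big)\,\Theta'(\psi/h)\le0,$$
once $\beta$ and $c_1$ are small and then $C_0$ is large.

Off the shell, $|\psi|\ge c(\lambda+\ell)$. There,
$$|\mathsf A\chi|\le C\lambda\,\omega\,(1+|y|/\sqrt\lambda)^{d+1}e^{-c(\lambda+\ell)/h}\le Che^{-c\lambda/2h}.$$

Initially, $\psi\le-\beta\lambda/4$ unless $\cos(\theta_1/2)<\frac78$ or $\ell>\lambda/8$. So (10) and (17) give $\langle\chi\rangle_0\le Ce^{-c\lambda/h}$. We conclude with $\mathrm{err}_0(t)\le3w(t)\le6\langle\chi\rangle_t$. ∎

## Appendix D. Proof of theorem 3

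The upper bound is theorem 1. Since $\mathrm{err}$ is nondecreasing and $h\sim4\pi\varepsilon$, it remains to prove the following. For $0<\gamma<\tau<S$ and $t=e^{\tau/h}$, if $\nu$ and then $\varepsilon$ are small,
$$\mathrm{err}(t)\ge t\,e^{-(S+\gamma)/h}.$$
Suppose that this fails, and let $s$ range over $[0,t]$.

Fix $r\in(0,\frac1{10})$ with $(\pi-3r)^2/2>S-\gamma$, and put $\theta_*=\pi+2r$. A number $\delta<\min(r,\gamma,\tau/2)$ will be fixed in step 3, in terms of $r$, $\gamma$ and $\tau$ only. We take $\theta_1\in[-2\pi,2\pi]$.

**Step 1: an upper bound beyond the boundary.** Condition on a value of $\eta\mathbf Q$ in a correctly decoded cell. The Gaussian density of lemma 2(i) is monotone on each wrong cell. So the mass of that cell is at most $2\pi/r_0$ times the mass of its intersection with $\Sigma$. This gives $w(s)\le\mathrm{err}_0(s)+C\,\mathbb P_s(\Sigma)$. Using (18), with $(\tau-\gamma)/2$ in place of $\delta$, we get
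$$w(s)\le2t\,e^{-(S+\gamma)/h}\le2e^{-\gamma/h}.\tag{19}$$

By the choice of $r$, there is an admissible $F$ with
$$F\ge\theta^2/2-\delta\ \text{ on }[0,\pi],\qquad F\ge S-\delta\ \text{ on }[\pi,\pi+3r],\qquad F(2\pi)\le\gamma .$$
Then (11), (16) and (19) give
$$\big\langle e^{(F+\ell/32)/h}\big\rangle_s\le C.\tag{20}$$

**Step 2: a subsolution.** Put $C_*(u)=\cosh u-1$. For $y\ge0$, take $q=-3\tanh y$ and $v=y-q$. Either $v\ge3y$ or $v-y\ge\log2$, and in both cases $C_*(y+v)\le\frac12C_*(2v)$. Also $C_*(v)\le\frac14C_*(2v)$ and $C_*(y)\le\frac14C_*(y+v)$. Therefore, for all $\theta$ and $p$,
$$H(\theta,y,p,q)-H(\theta,0,p,0)\ge2\big[C_*(2v)-C_*(y+v)-C_*(y)-C_*(v)\big]\ge\tfrac14C_*(2v).$$

Let $\phi=\varphi(\theta_1)-3\ell$ and $p=\varphi'$. Let $\nu'=\nu/(8\pi)$, which we may assume to be at most $\frac14$. By (9), up to $O(h\omega)$, photon loss adds to the factor in (5) the term
$$\nu'\big[\tfrac12p^2+(y_2+\tfrac32\tanh y_2)\,p\big]\ge\tfrac{\nu'}4p^2-\nu'(y_2+3\tanh y_2)^2 .$$
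Since $C_*(2v)\ge2v^2$, we obtain
$$\mathsf Ae^{\phi/h}\ge\Big(H(\theta_1,0,\varphi',0)+\tfrac{\nu'}4\varphi'^2+\tfrac18(\omega-2)-Ch\omega\Big)e^{\phi/h}.\tag{21}$$

There is an odd, $4\pi$-periodic trigonometric polynomial $\varphi$ with the following properties:

- $\varphi'>0$ and $H(\theta,0,\varphi',0)+\frac{\nu'}4\varphi'^2>0$ on $[0,\theta_*]$;
- $|\varphi|\le\frac12\min(\theta,\pi)^2+\delta$ on $[0,2\pi]$;
- $|\varphi|\le\delta$ on $[\theta_*+\delta,2\pi]$.

To build it, take $\varphi'=\max(\theta,\varsigma)$ on $[0,\pi]$, with $\varsigma>0$ small. Continue $\varphi'$ continuously on $[\pi,\theta_*]$, with values in $(0,\pi]$ and a small integral. By (4), $H(\theta,0,\varphi',0)\ge0$ on both intervals. Bring $\varphi$ down to $0$ on $[\theta_*,\theta_*+\delta]$ and keep it there. Finally, approximate in $C^1$.

Let $f=\cosh(\varphi(\theta_1)/h)\,e^{-3\ell/h}$. Since $|\varphi|\le F+2\delta$, (20) gives $\langle f\rangle_s\le Ce^{2\delta/h}$. We have $|\mathsf Af|\le C\omega f$ everywhere.

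For $|\theta_1|\le\theta_*$ we have the better bound $\mathsf Af\ge c\,\omega f$. Indeed, (21) gives it for each of the two exponentials in $f$ on a neighbourhood of its own half of the interval. On the rest of the interval, that exponential is exponentially smaller than the other one.

Now split $\langle\mathsf Af\rangle_s$ into four parts.

- The region $|\theta_1|\le\theta_*$ contributes at least $c$. By (19) and (20), it contains an event of probability $\frac12$ on which $\ell\le Ch$.
- The region $|\theta_1|\ge\theta_*+\delta$ contributes $O(e^{\delta/h}w(s))=o(1)$.
- The region $\theta_*\le|\theta_1|\le\theta_*+\delta$, $\ell\ge2\delta$ contributes $o(1)$ by (20), since $\omega f\le Ce^{(F-2\delta)/h}$ there.
- On the remaining set $\mathcal B=\{\theta_*\le|\theta_1|\le\theta_*+\delta,\ \ell\le2\delta\}$, we have $|\mathsf Af|\le Ce^{(S+\delta)/h}$.

Integrate over $[0,t]$ and use $2\delta<\tau$. This gives
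$$\int_0^t\mathbb P_s(\mathcal B)\,ds\ge c\,t\,e^{-(S+\delta)/h}.\tag{22}$$

**Step 3: the flux through $\mathcal B$.** Let $u=\cos(\theta_*/2)-\cos(\theta_1/2)$, and set
$$\psi=\beta u+\beta'u^3,\qquad\chi=\Theta(\psi/h).$$
Take $\beta>0$ small. Then take $\beta'$ so large that $|\psi|\ge S+1$ unless $\pi<|\theta_1|<\pi+3r$. The slope of $\psi$ is small near its zeros, so $\chi$ is a symbol. By (3) and (7), $|\mathsf A\chi|\le C\omega e^{-|\psi|/h}$ everywhere.

At $|\theta_1|=\theta_*$, $y=0$, we have $b\cdot\nabla\psi=2\sin(2r)|\psi'|$. For small $\beta$, this dominates the quadratic term in (6). By (7), the noise adds $O(\nu)\Theta'(\psi/h)$ near these points. So they have a neighbourhood $\mathcal O$, depending only on $r$, on which
$$\mathsf A\chi\ge c\,e^{-|\psi|/h}$$
for small $\nu$.

Outside $\mathcal O$, we have $|\psi|+F+\ell/33\ge S-\delta+c_2$. For small $\delta$, we have $\mathcal B\subset\mathcal O$ and $|\psi|\le C_2\delta$ on $\mathcal B$. Both $c_2>0$ and $C_2$ depend only on $r$. Then (20) and (22) give
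$$\langle\chi\rangle_t\ge c\,t\,e^{-(S+(1+C_2)\delta)/h}-C\,t\,e^{-(S-\delta+c_2)/h}.$$
On the other hand, (19) gives
$$\langle\chi\rangle_t\le w(t)+e^{-(S+1)/h}\le3t\,e^{-(S+\gamma)/h}.$$
Choose $\delta$ with $(2+C_2)\delta<\min(c_2,\gamma)$. The two bounds are then incompatible for small $\varepsilon$. ∎

## Appendix E. Proof of theorem 4

Take $g_2$ from appendix B. Its exponent has slopes $q_j$ with $0\le q_j/y_j\le1$ and $|q_j|\ge\frac1{32}\tanh|y_j|$. So (9) gives
$$\mathsf Ng_2\le\Big(C-\frac{y\cdot q}{5h}\Big)g_2\le-g_2+C .$$
Combine this with (17) and with (15) for $\kappa=0$. We get $\langle g_2\rangle_t\le C$ for all $t$ and all $\kappa\ge0$. By lemma 2(i) and Jensen's inequality,
$$\mathrm{Tr}\big(\rho(t)(\cosh4\mathbf y_j-1)\big)\le Ch .$$

Write $\|\mathbf X\|_\rho^2=\mathrm{Tr}(\mathbf X\rho\mathbf X^\dagger)$, and let $\mathbf S_n=e^{i\eta\cosh(\varepsilon)\,n\cdot\mathbf x}$, which is unitary. By the Glauber identity, $\mathbf U_n$ and $\mathbf U_n^\dagger$ equal $\mathbf S_ne^{-n\cdot\mathbf y}$ and $\mathbf S_{-n}e^{-n\cdot\mathbf y}$, up to scalar factors $1+O(h)$. Hence
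$$\|\mathbf U_n-\mathbf S_n\|_\rho+\|\mathbf U_n^\dagger-\mathbf S_{-n}\|_\rho+\|\mathbf U_n^\dagger\mathbf U_n-\mathbf I\|_\rho\le C\sqrt h.\tag{23}$$

Let $\mathbf X=e^{ik\mathbf Q}$, with $k$ in a compact subset of $\mathbb R\setminus\{0\}$. Then $\mathbf X\mathbf U_n\mathbf X^{-1}=\lambda_n\mathbf U_n$, with $\lambda_{(\pm1,0)}=e^{\pm h'k}$ and $\lambda_{(0,\pm1)}=e^{\mp i\eta k\cosh\varepsilon}$. Therefore
$$\mathcal D^*_{\mathbf U_n-\mathbf I}(\mathbf X)=\Big[\big(\lambda_n-\tfrac12-\tfrac12|\lambda_n|^2\big)\mathbf U_n^\dagger\mathbf U_n+\tfrac12(1-\lambda_n)\mathbf U_n-\tfrac12(1-\bar\lambda_n)\mathbf U_n^\dagger\Big]\mathbf X .$$
The terms $n=(\pm1,0)$ have expectation $O(h)$.

In the other two terms, make the replacements suggested by (23). The unitary parts cancel between $n$ and $-n$. What remains is $-m^2\mathbf X$, where
$$m(k)=\big|1-e^{i\eta k\cosh\varepsilon}\big|,$$
with an error $O(m\sqrt h)$ in expectation.

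Also $\mathcal D_{\mathbf a}^*(\mathbf X)=-(\frac k2\partial_k+\frac{k^2}4)\mathbf X$. Put $k(s)=ke^{-\kappa(t-s)/2}$ and $\xi(s)=\mathrm{Tr}(\rho(s)e^{ik(s)\mathbf Q})$. Then, for $t-s\le1/\kappa$,
$$\dot\xi=-\big(m(k(s))^2+\kappa k(s)^2/4\big)\,\xi+O\big(h+m(k(s))\sqrt h\big).$$

Let $T\le\min(t,1/\kappa,1/h)$ and $I(s)=\int_s^tm(k(s'))^2ds'$. On $[t-T,t]$, the phase $\eta k(s)\cosh\varepsilon$ moves monotonically at a speed comparable to $\kappa$. So $I(t-T)\ge c\kappa^2T^3$. Moreover $\int m^2e^{-2I}ds\le\frac12$. Duhamel's formula and the Cauchy–Schwarz inequality give
$$|\xi(t)|\le e^{-c\kappa^2T^3}+C\sqrt{hT}.$$
The assumptions allow a choice of $T$ with $\kappa^{-2/3}\ll T\ll\min(t,1/\kappa,1/h)$. Hence $\xi(t)\to0$.

The case of $\mathbf P$ follows by Fourier symmetry. By Weyl's criterion, $\sqrt\pi\mathbf Q$ and $\sqrt\pi\mathbf P$ become uniformly distributed modulo $2\pi$. So each error probability tends to $1/2$. ∎

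## Appendix F. Operator identities: proof of lemma 2

We argue between finite combinations of displaced Fock states, for which all integrands have Gaussian decay in $\alpha$. The identities then extend by continuity. Let $\mathbf D_\xi=e^{iJ\xi\cdot\mathbf x}$, so that $\mathbf D_\xi^{-1}\mathbf x\mathbf D_\xi=\mathbf x+\xi$ and $\mathbf E_\alpha=\mathbf D_\alpha\mathbf E\mathbf D_\alpha^{-1}$.

**(i)** The normalization follows from $\int\mathbf D_\alpha\mathbf E^2\mathbf D_\alpha^{-1}d\alpha=2\pi\,\mathrm{Tr}\,\mathbf E^2=\pi/\sinh\varepsilon$. Suppose that $g$ depends only on $(\theta_1,\alpha_1)$. Integration over $\alpha_2$ then keeps only the diagonal in the position representation. So $\mathbf T_g$ is multiplication by the average of $g(\eta q',\alpha_1)$ against the squared Mehler kernel, which is proportional to
$$\exp\big(-\tfrac12\coth(\tfrac\varepsilon2)(q-q')^2-\tfrac12\tanh(\tfrac\varepsilon2)(q+q'-2\alpha_1)^2\big).$$
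This gives the laws of $\theta_1$ and $\alpha_1$. The law of $\alpha_2$ follows by symmetry. In particular, $\mathbf T_g$ is bounded by a multiple of $\Phi_{\Lambda/2}$ for every symbol when $\varepsilon$ is small.

**(ii)** For real $\xi$, a change of variable gives
$$\mathbf T_g\mathbf D_\xi=\mathbf D_\xi\mathbf T_{g(\theta+\eta\xi,\;y+h'J\xi)}.\tag{24}$$
Both sides are holomorphic in $\xi$. Now $\mathbf U_n=\mathbf D_\xi$ for $\xi=-\eta\cosh(\varepsilon)Jn-ih'n$. The corresponding shift equals $hs_n$ modulo the periods of $g$. Hence $\mathbf T_g\mathbf U_n=\mathbf U_n\mathbf T_{g(\cdot+hs_n)}$.

From $\mathbf U_n\mathbf E=\mathbf Ee^{i\eta n\cdot\mathbf x}$ we get
$$\mathbf U_n\mathbf E_\alpha=\mathbf E_\alpha\exp\big(i\eta\,n\cdot(\mathbf x+(e^{\varepsilon K}-1)\alpha)\big),$$
that is, $\mathbf U_n\mathbf T_g=\mathbf T_{e^{in\cdot\zeta}g}$. Insert these two rules and their adjoints into
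$$\mathcal D^*_{\mathbf U-\mathbf I}(\mathbf X)=\mathcal D_{\mathbf U}^*(\mathbf X)+\tfrac12[\mathbf U-\mathbf U^\dagger,\mathbf X].$$
Since $n\cdot\zeta(\bar s_n)=2i\cosh\varepsilon$, the result is (3).

**(iii)** Differentiating (24) at $\xi=0$ gives $[\mathbf x,\mathbf T_g]=\mathbf T_{K\partial g}$. Next, $\mathbf E_\alpha(\mathbf x-\alpha)=e^{\varepsilon K}(\mathbf x-\alpha)\mathbf E_\alpha$ and $[\mathbf x,g(\eta\mathbf x)]=\eta K\nabla_\theta g$. These imply
$$e^{\varepsilon K}(\mathbf x\mathbf T_g-\mathbf T_{\alpha g})-e^{-\varepsilon K}(\mathbf T_g\mathbf x-\mathbf T_{\alpha g})=\mathbf T_{\eta K\nabla_\theta g}.$$
Solving the two linear relations for $\mathbf x\mathbf T_g$ gives the formula for $Y$. By the Leibniz rule, $\mathcal N^*(\mathbf X)$ is a combination of terms $\mathbf A[\mathbf x_j,\mathbf X]\mathbf B$, where $\mathbf A$ and $\mathbf B$ are monomials of total degree at most $d-1$. This gives the form of $\mathsf N$.

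**(iv)** For $g\ge0$, the operator
$$\frac{\sinh\varepsilon}\pi\int(\mathbf y_1-y_1)\,\mathbf E_\alpha\,g\,\mathbf E_\alpha\,(\mathbf y_1-y_1)\,d\alpha$$
is positive. By (iii), its symbol is $Y_1\bar Y_1g-Y_1(y_1g)-\bar Y_1(y_1g)+y_1^2g=\frac14\mathsf Ug$. ∎

## Appendix G. Well-posedness: proof of lemma 1

Here constants may depend on $\varepsilon$, $\kappa$ and $\mathcal N$. Let $\mathcal G=\mathcal L_\varepsilon+\kappa\mathcal N$.

**Exponential moments.** For a density operator $\rho$ with finite Fock support, let
$$M(k)=\mathrm{Tr}(\rho\,e^{k\cdot\mathbf x}),\qquad M^*(r)=\max_{k\in\mathbb R^2,\ |k|\le r}M(k).$$
The Glauber identity and the Cauchy–Schwarz inequality show that $M$ is log-convex on $\mathbb R^2$, and that $|M(k)|\le M(\mathrm{Re}\,k)$ on $\mathbb C^2$. For $r<r'$ and $\delta>0$, subharmonicity and the spectral theorem give
$$\mathrm{Tr}(\Phi_r\rho)\le M^*(r)\le C\,\mathrm{Tr}(\Phi_{r'}\rho),\qquad M^*(r)\le\delta M^*(r')+C_\delta.\tag{25}$$
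Cauchy's formula bounds the derivatives of $M$ on $|k|\le r$ by $CM^*(r')$.

The operator $\Phi_r$ is diagonal in the Fock basis. Its $m$-th eigenvalue tends to infinity and is $e^{O(\sqrt m)}$. The spaces $\mathcal H_r$ with norms $\|\Phi_r^{1/2}\cdot\|$ are therefore compactly nested. They contain the code states, whose Fock coefficients decay exponentially. Polynomials map $\mathcal H_{r'}$ to $\mathcal H_r$ for $r'>r$. The operators $\mathbf U_n$ and $\mathbf U_n^\dagger$ do so for $r'>r+2h'$.

**A Lyapunov bound.** For $|k|=\Lambda$, the Glauber identity gives
$$\sum_n\mathcal D^*_{\mathbf U_n}(e^{k\cdot\mathbf x})=e^{-h\cosh\varepsilon}\sum_n\Big(e^{-\eta\cosh(\varepsilon)\,k\cdot n}-\cos(h'k\cdot Jn)\Big)\,e^{(k+2h'n)\cdot\mathbf x}.$$
The other terms of $\mathcal G^*(e^{k\cdot\mathbf x})$ have expectation at most $CM^*(\Lambda+h')$.

If $k\cdot n\le\Lambda/2$, then $|k+2h'n|\le\Lambda+1.1h'$. If $k\cdot n>\Lambda/2$, the coefficient in parentheses is at most $-\frac12$, because $h'\Lambda\to0$.

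Let $n(k)$ maximize $k\cdot n$, so that $k\cdot n(k)\ge\Lambda/\sqrt2$. Cut the circle $|k|=\Lambda$ into many equal arcs, and pick one point $k_i$ in each. Whatever the choice, the convex hull of the points $k_i+2h'n(k_i)$ contains the disc of radius $\Lambda+1.3h'$. By convexity, $M^*(\Lambda+1.3h')$ is thus at most a constant times the circle average of $M(k+2h'n(k))$. With (25),
$$\mathrm{Tr}\big(\rho\,\mathcal G^*(\Phi_\Lambda)\big)\le-cM^*(\Lambda+1.3h')+CM^*(\Lambda+1.1h')\le C .$$

**Existence.** Let $\Pi_m$ project on the first $m$ Fock states. Solve $\dot\rho_m=\Pi_m\mathcal G(\rho_m)\Pi_m$ from $\Pi_m\rho(0)\Pi_m$. This evolution preserves positivity and does not increase the trace. We have $(\mathbf I-\Pi_m)\mathcal G(\rho_m)(\mathbf I-\Pi_m)\ge0$, and $\Phi_\Lambda$ commutes with $\Pi_m$. Hence
$$\mathrm{Tr}(\Phi_\Lambda\rho_m(t))\le\mathrm{Tr}(\Phi_\Lambda\rho(0))+Ct .$$
The Fock matrix elements of $\rho_m$ are equi-Lipschitz. So a subsequence converges in trace norm, locally uniformly in time, to a positive solution that satisfies the same bound.

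By the mapping properties above, any regular solution satisfies (2) in the trace norm weighted by $\Phi_{\Lambda/2}^{1/2}$ on both sides. This gives the derivative formula. Taking $\mathbf X=\mathbf I$ gives conservation of the trace.

**Uniqueness.** Let $\mathcal G_m$ be the bounded Lindblad generator obtained by compressing the Hamiltonian and every jump operator with $\Pi_m$. For a regular solution, the compact embeddings give $\|(\mathcal G-\mathcal G_m)\rho(s)\|_1\to0$, locally uniformly in $s$. Since $e^{t\mathcal G_m}$ is a trace-norm contraction, Duhamel's formula gives $\rho(t)=\lim_me^{t\mathcal G_m}\rho(0)$. ∎
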